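\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Oh}[1]{\mathcal{O}\!\left(#1\right)}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\eps}{\varepsilon}

\title{Communication-Free Parallel Random Sampling\\ with Sublogarithmic Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast $p$ processors can draw $n\le N/2$ distinct numbers from $\{1,\ldots,N\}$ if they know the parameters and share a random hash function, but do not communicate. The divide-and-conquer algorithm of Sanders et al.\ takes time $\Oh{n/p+\log p}$. We achieve time $\Oh{n/p+(\log\log p)^5}$, in expectation and with high probability, when the algorithm may choose which processor outputs which element. If each processor has to output the samples in a prescribed range of $\Oh{N/p}$ numbers, as in their algorithm, we achieve time $\Oh{\hat n+\sqrt{\log p}\,(\log\log p)^4}$ with high probability. Here $\hat n$ is the largest output of a processor, which is a lower bound for this task. In both cases the sample is exactly uniform. Time is measured on a real RAM with unit-cost exponentials, logarithms, and logarithms of factorials.
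\end{abstract}

\section{Introduction}

Sampling without replacement is a basic step in data analysis, in sample sort, and in the generation of random graphs. On a large machine, each processing element (PE) may have to contribute only a few samples. Most of the time then goes into making the contributions add up to exactly the requested size. \citet{SLHSD18} showed that this requires no communication. By their main theorem, $p$ PEs with a common hash function can sample $n$ out of $N$ numbers in time $\Oh{n/p+\log p}$ with high probability. The term $\log p$ is the length of a path in a recursion tree that every PE follows from the root. It dominates when $n=o(p\log p)$, and we know of no later algorithm that avoids it without communication.

We show that nobody has to follow this path. Theorem~\ref{thm:main} reduces the additive term to $(\log\log p)^5$ and keeps the distribution exact. It lets the algorithm decide which PE outputs a sample, whereas Sanders et al.\ give each PE a fixed part of the universe. Some such freedom is necessary: for $n=p$ and $N\ge p^3$, the fullest of $p$ equal parts typically contains $\Theta(\log p/\log\log p)$ samples, as with balls thrown into bins \citep{RS98}. For fixed parts of size $\Oh{N/p}$, Theorem~\ref{thm:ranges} bounds the time by the size of the largest output plus $\sqrt{\log p}\,(\log\log p)^4$, up to a constant factor. This is $o(\log p)$ whenever $n=o(p\log p)$, and it is optimal in the example just given. Both theorems are asymptotic results for unit-cost real arithmetic. They assume that $n\le N/2$ and that all PEs already know the parameters and the hash function.

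Section~\ref{s:prelim} fixes the model and reviews earlier work. Section~\ref{s:algorithm} presents and analyzes the algorithm, and Section~\ref{s:ranges} adapts it to prescribed ranges. Section~\ref{s:details} supplies two subroutines. Section~\ref{s:conclusion} discusses what remains open.

\section{Preliminaries and Related Work}\label{s:prelim}

\begin{table}[t]
\centering\small
\caption{Communication-free sampling. The bounds hold with high probability, and $\hat n\ge n/p$ is the largest number of samples in the range of a PE.}\label{tab:overview}
\medskip
\begin{tabular}{llll}\toprule
Algorithm & Source & Time $\Oh{\cdot}$ & Output of a PE\\\midrule
P (parallel) & \citet{SLHSD18} & $n/p+\log p$ & samples in its range\\
L (lazy) & Section~\ref{ss:parallel} & $n/p+(\log\log p)^5$ & $\Oh{n/p+1}$ samples\\
L with ranges & Section~\ref{s:ranges} & $\hat n+\sqrt{\log p}\,(\log\log p)^4$ & samples in its range\\\bottomrule
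\end{tabular}
\end{table}

We write $a..b$ for $\{a,\ldots,b\}$ and $\log$ for $\log_2$. Throughout, $p\ge4$ and, as in \citet{SLHSD18}, $1\le n\le N/2$. \emph{With high probability} means with probability at least $1-p^{-c}$, for any constant $c$ and all sufficiently large $p$. Hidden constants may depend on $c$.

Every PE knows $n$, $N$, $p$, and its own number. All PEs can evaluate a hash function $h$, which we model as assigning independent uniform reals from $(0,1)$ to its keys. A call to $h$, real arithmetic, comparisons, rounding, $\exp$, $\ln$, and $\ln k!$ take unit time. The running time is that of the slowest PE. The same idealizations underlie Algorithm~P below, whose hypergeometric generator \citep{Sta90} evaluates logarithms of factorials. All our integers have $\Oh{\log(Np)}$ bits, and no real number is used to pack several values.

\paragraph*{Algorithm P}
\citet{SLHSD18} halve the universe recursively. Given the number of samples in a node of the recursion tree, the number in its left child is a hypergeometric deviate. This deviate is computed from hash values keyed by the node, so all PEs below the node agree on it. We keep both the tree and this use of $h$. \citet{Ting21} traces hypergeometric splitting back to \citet{CRM07}; see also the survey by \citet{Pen20}. Table~\ref{tab:overview} compares the bounds.

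\paragraph*{Sampling with repair}
\citet{AD85} take a sample of roughly the right size and then correct the small discrepancy. We also separate a predictable bulk from a small random remainder. We do so in every node of the tree, and again for the remainders.

\paragraph*{Implicit random objects}
Trees of counts give access to huge random objects in polylogarithmic time per query \citep{GGN10,BRY20}, and nested random subsets give access to random permutations \citep{GP07}. We use a standard structure of this kind, which we call an \emph{implicit subset}. It is a uniformly random $k$-subset of $1..M$ that is determined by $h$. Rank and select queries take time $\Oh{\log(k+2)}$, and each further consecutive element can be listed in amortized constant time (Lemma~\ref{lem:subset}). One implicit subset solves our problem in time $\Oh{n/p+\log(n+2)}$. To be faster, we must use them only for small $k$.

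\paragraph*{Generators without loops}
If every PE runs a rejection loop with constant failure probability, the slowest one typically needs $\Theta(\log p)$ trials. We therefore need deviates in constant worst-case time. Such generators were recently given by \citet{Gre26} for the gamma, Poisson, and binomial distributions, and by \citet{Dev26} using the acceptance-complement method. Lemma~\ref{lem:deviate} proves the version that we need. It is only a tool, and we claim no novelty for it.

\paragraph*{Other models}
Random permutations can be generated in sublogarithmic time on a CRCW PRAM \citep{Hag91}, where the PEs interact through memory. Without interaction, \citet{AGMRS26} show that $(\log N)^{1/2-\delta}$ probes to random cells with values in $1..N$ per output do not suffice to sample a permutation of $1..N$, for any constant $\delta>0$. We output a set and do not put it in random order. Locality bounds for subsets of fixed size \citep{KOW24} count the random bits on which an output depends, so they do not restrict our model.

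\section{Lazy Divide-and-Conquer Sampling}\label{s:algorithm}

If a node contains $k$ samples, each child contains $k/2$ of them up to an error of about $\sqrt k$. We exploit this by keeping the count of a node as a sum of \emph{shares} that is never added up. A share hands a deterministic amount, slightly below one half, to each child. The random rest becomes a new share of size at most about $k^{2/3}$. Deterministic amounts can be followed over any number of levels in constant time. After $\Oh{\log\log n}$ generations, a share is so small that one cheap random experiment moves it over many levels.

The difficulty is that the shares compete for the same elements, so their splits are dependent. We therefore store each share in a \emph{box} whose size does not depend on its content. The split of one share then depends on the sizes of the other boxes but not on their contents, and different PEs can evaluate different shares. Section~\ref{ss:ideal} describes this as a sequential process, and Section~\ref{ss:parallel} evaluates the process in parallel.

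\subsection{The Ideal Process (Algorithm I)}\label{ss:ideal}

Let $H=2^\ell$ be the smallest power of two that is at least $\log(np)$ and at least a large absolute constant. Inequalities between functions of $H$ are justified by this constant. Put
\[
J=\ceil{\log n}\le H,\qquad A=H^{2\ell},\qquad b=H^{12},\qquad K=Ab,\qquad \sigma_j=2^{2j/3}.
\]
Thus $\log K=\Theta(\ell^2)$. The integer $t\ge2\log K$ is a tuning parameter. If $J\le3t$, we will use a single implicit subset for the whole sample, so assume $J>3t$.

The recursion tree has depth $D=J-t<H$. The $i$-th node at depth $d$ is the range $\floor{(i-1)N/2^d}+1\,..\,\floor{iN/2^d}$. For a node $v$ at depth $d$ we always write $m=J-d$. The sizes of siblings differ by at most one, and $N\ge 2n>2^J$ gives
\begin{equation}\label{eq:size}
|v|\ge 2^m\ge 2^t\ge K^2\qquad\text{and}\qquad |v|\ge 2n/2^d-1 .
\end{equation}

\paragraph*{Shares}
A share is named by an increasing list of depths. It has an integer \emph{class}, which drops by one per level. It is \emph{large} while its class exceeds $12\ell$, and \emph{small} otherwise. The \emph{main share} is the empty list. It is born at depth $0$ with class $J$, so it has class $m$ and is always large. A large share $\alpha$ of class $j$ at depth $d<D$ \emph{spawns} the share $(\alpha,d+1)$, which is born at depth $d+1$ with class $\floor{2j/3}$. As an exception, the main share spawns only while $m>3t$.

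None of this is random. Every share other than the main share has class at most $m-t$. This holds at birth, because $\floor{2m/3}\le m-1-t$ for $m>3t$ and $\floor{2j/3}\le j-1$ for $j\ge1$, and it is preserved afterwards. In particular, all these shares are small at the leaves. A list has at most $\log_{3/2}H<2\ell$ entries, each in $1..H-1$. Reading it in base $H$ gives the share a unique \emph{address} in $0..A-1$. Whether a given address belongs to a share can be checked in time $\Oh{\ell}$.

A share has a \emph{value} in every node from its birth depth on. The main share has value $n$ at the root. Suppose that a share is born in some node with class $j_0$ and value $k_0$. If it spawns in each of the next $a$ steps, then its value in all descendants $a$ levels further down is
\begin{equation}\label{eq:nominal}
k_a=\max(0,\floor{y_a}),\qquad\text{where}\quad y_a=\frac{k_0+\sigma_{j_0}}{2^a}-\sigma_{j_0-a}.
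\end{equation}

\paragraph*{Boxes and convoys}
A node $v$ holds $|v|$ \emph{tokens}. Of these, $n_v$ are \emph{marked}, where $n_v$ will be the number of samples in $v$. Tokens are grouped into boxes. Storing a share of value $k$ in a box means marking its first $k$ tokens. Unused boxes have no marks. There are three kinds of boxes.
\begin{itemize}
\item Every node except the root starts a \emph{convoy} of $K$ tokens. It consists of one \emph{small box} of $b$ tokens for each address. A node may also hold tokens of convoys started by its ancestors.
\item A node has one \emph{large box} of $2^j$ tokens for each address and each $j$ with $12\ell<j\le m-t$.
\item All remaining tokens form the \emph{main box}.
\end{itemize}
For $1\le d<D$ let $d^+=\min(D,d+2^\nu)$, where $2^\nu$ is the largest power of two dividing $d$. This is the pattern of a binary indexed tree \citep{Fen94}. A convoy started at depth $d$ is in transit at depths $d..d^+-1$ and ends at depth $d^+$. The convoy of a leaf stays there. The \emph{stack} of an inner node is the list of convoys that were started by it or by an ancestor and are in transit at its depth, oldest first. We use two properties.
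\begin{itemize}
\item[(C1)] If $d<d'<d^+$, then $d'=d+x$ with $0<x<2^\nu$. Hence $(d')^+\le d^+$, and $d$ arises from $d'$ by clearing low-order bits. So a convoy ends no later than the older convoys in its stack, and a stack has at most $\ell$ convoys.
\item[(C2)] The sequence $d,d^+,(d^+)^+,\ldots$ reaches $D$ within $\ell$ steps, because $\nu$ grows in each step before the last.
\end{itemize}

\paragraph*{Splitting}
Algorithm~I works level by level. It divides the tokens of each node uniformly at random between the two children, such that child $w$ receives $|w|$ tokens. This is done in stages. First come the convoys of the stack, oldest first. The tokens of each take uniformly random places among those that are still free in the two children.

For the other tokens we only generate counts, using a binary \emph{box tree}. Its root represents all tokens outside convoys. The first branching separates the main box from the large boxes. A balanced tree then separates the large boxes, ordered by class and address. A last branching separates the marked and unmarked tokens of each box. The depth is at most $\log(HA)+2\le3\ell^2$.

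Consider a vertex of the box tree with $s$ tokens, of which $x$ move to the left child, and whose parts have $s'$ and $s-s'$ tokens. The number $x'$ of tokens of the first part that move left is a hypergeometric deviate. We call it \emph{typical} if one of the parts is empty or
\begin{equation}\label{eq:typical}
|x'-xs'/s|\le H\sqrt{\min(s',s-s')}.
\end{equation}
If some deviate on the current level is not typical, Algorithm~I stops early. It then outputs an independent uniform $n_w$-subset of each node $w$ on the next level.

\paragraph*{Repacking}
Otherwise, each child $w$ keeps the tokens of convoys that are still in transit and replaces all other tokens by new boxes. Consider a share whose box is dissolved in this way, and let $X$ be the number of its marked tokens that moved to $w$. If the share spawns, its value changes from $k_a$ to $k_{a+1}$, and the newborn share gets the value $X-k_{a+1}$. If it does not spawn, its new value is $X$. The main share is stored in the main box, and any other large share in the large box of its class and address. A small share that needs a box is stored in the convoy started by $w$. Repacking does not change $n_w$.

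Finally, each leaf assigns its tokens to its elements by a uniformly random bijection. The elements with marked tokens form the sample.

\subsection{Parallel Evaluation (Algorithm L)}\label{ss:parallel}

Algorithm~L simulates Algorithm~I on demand. Every random choice uses its own hash values, keyed by the node and by the position of the choice in the structures of that node. Hence all PEs see the same execution.

\paragraph*{Moving a convoy in one step}
Consider a convoy started at an inner node $v$. For a node $w$ between $v$ and the depth where the convoy ends, let $F(w)$ be $|w|$ minus the number of tokens that $w$ receives from the older convoys in the stack of $v$. We call $1..F(v)$ the \emph{places} of the convoy. They are divided from left to right, so that each such $w$ owns an interval of $F(w)$ places. We map the $K$ tokens to places by a uniformly random injection, and each token travels to the owners of its place.

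The injection is represented by implicit subsets. One of them is the image $Y\subseteq1..F(v)$. Then there is a complete binary tree over the addresses, whose root receives $Y$. Each inner vertex uses an implicit subset to pass half of its places to each child, as in \citet{GP07}. Finally, a box that stores the value $k$ uses an implicit $k$-subset of $1..b$ to select the places of its marked tokens. One path through this structure costs $\Oh{\log A\cdot\log K}=\Oh{\ell^4}$ time in rank queries. Within this time we can find the box that uses a given place of $Y$. Given the value stored in a box, we can also count its marked tokens in an interval of places.

In a leaf where the main share has value $k$, let $Z$ be the set of elements that receive a marked token of the main box or any token of the convoy. We represent $Z$ by an implicit $(k+K)$-subset of the leaf. The convoy is represented as above, with the ranks $1..k+K$ in $Z$ as its places. An element of $Z$ is in the sample if its rank is not in $Y$ or is the place of a marked token.

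\paragraph*{Rare events}
A PE cannot notice an untypical deviate elsewhere in the tree, so we decide in advance whether there may be one. Let $\mu$ be the distribution of a deviate in a box tree. Let $\tilde\mu$ be the distribution obtained by replacing untypical outcomes by a fixed mode of $\mu$. With $\eps=2^{-H^2-2H}$, Lemma~\ref{lem:mixture} gives a distribution $\mu'$ such that
\begin{equation}\label{eq:mixture}
\mu=(1-\eps)\tilde\mu+\eps\mu'.
\end{equation}
There are fewer than $2^H$ box trees, each with a fixed shape and at most $2(HA+1)\le2^H$ branchings. Take $T=2^{2H}$ independent coins that show heads with probability $\eps$, and give each branching its own coin. It uses $\tilde\mu$ on tails and $\mu'$ on heads. By \eqref{eq:mixture}, this does not change the distribution of Algorithm~I.

Algorithm~L first decides whether all coins show tails, by comparing one common hash value with $(1-\eps)^T$. If not, it enters the \emph{slow mode}. Here every PE generates all coins under this condition, starting with the position of the first head, and runs all of Algorithm~I. PE $i$ outputs the samples of ranks $\floor{(i-1)n/p}+1\,..\,\floor{in/p}$.

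\paragraph*{The fast mode}
If all coins show tails, all deviates are typical and Algorithm~I reaches the leaves. By Lemma~\ref{lem:ideal}, each leaf has $|Z|\le 2^t+\sigma_t+K\le2^{t+1}$. Each of the following two lists of jobs is divided evenly among the PEs, in consecutive pieces.
\begin{enumerate}
\item For every leaf and every $r\in1..2^{t+1}$: if $r\le|Z|$ and $r\notin Y$, output the $r$-th element of $Z$.
\item For every leaf and every $i\in1..K$: select the $i$-th element $r$ of $Y$ and find its box. Compute the value stored there as in Figure~\ref{fig:value}, or take $0$ if the box is unused. If the token at place $r$ is marked, output the $r$-th element of $Z$.
\end{enumerate}

\begin{figure}[t]
\begin{tabbing}
\hspace{1.5em}\=\hspace{1.5em}\=\hspace{2.5em}\=\kill
\textbf{Function} $\mathit{value}((d_1,\ldots,d_r),w)$\\
\>$k:=n$;\quad $d_0:=0$\\
\>\textbf{for} $i:=1$ \textbf{to} $r$ \textbf{do}\`// $k$ is the birth value of $\beta=(d_1,\ldots,d_{i-1})$\\
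\>\>$a:=d_i-1-d_{i-1}$;\quad compute $k_a$ and $k_{a+1}$ for $\beta$ by \eqref{eq:nominal}\\
\>\>$X:=$ how many of the $k_a$ marked tokens of $\beta$ move from $w[d_i-1]$ to $w[d_i]$\\
\>\>$k:=X-k_{a+1}$\\
\>$d:=$ first depth at which $\alpha=(d_1,\ldots,d_r)$ is small\\
\>$k:=$ value of $\alpha$ at depth $d$, from its birth value $k$ by \eqref{eq:nominal}\\
\>\textbf{while} $d<D$ \textbf{do}\`// use the convoy started by $w[d]$\\
\>\>$k:=$ how many of the $k$ marked tokens of $\alpha$ travel from $w[d]$ to $w[d^+]$\\
\>\>$d:=d^+$\\
\>\textbf{return} $k$
\end{tabbing}
\caption{Computing the value of a share other than the main share in a leaf $w$. The ancestor of $w$ at depth $d$ is $w[d]$.}\label{fig:value}
\end{figure}

\begin{theorem}\label{thm:main}
Let $n\le N/2$. In the model of Section~\ref{s:prelim}, Algorithm~L with $t=2\log K$ outputs an exactly uniform $n$-subset of $1..N$ without communication. Each sample is output by one PE, chosen by the algorithm, and each PE outputs $\Oh{n/p+1}$ samples. The running time is
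\[
\Oh{n/p+(\log\log p)^5},
\]
both in expectation and with probability at least $1-p^{-\log p}$.
\end{theorem}

\begin{proof}
Since $np=p^2\cdot n/p$, we have $\ell=\Oh{\log\log p+\log\log(4+n/p)}$. Hence $\ell^5=\Oh{(\log\log p)^5+n/p}$, and it suffices to prove the bound $\Oh{n/p+\ell^5}$. If $J\le3t$, each PE lists at most $\ceil{n/p}$ consecutive elements of one implicit $n$-subset in time $\Oh{n/p+\ell^2}$. Now let $J>3t$.

By Lemma~\ref{lem:ideal} below, Algorithm~I is well defined and its output is uniform. By Lemmas~\ref{lem:convoy} and~\ref{lem:mixture}, neither the representation of the convoys nor the coins change its distribution. In a leaf, a uniform bijection makes $Z$ uniform and places the convoy by a uniform injection into $Z$, as in our representation. The fast and the slow mode simulate Algorithm~I conditioned on two complementary events, and each is chosen with the probability of its event. So the output of Algorithm~L is uniform. In the fast mode, each sample belongs to exactly one job.

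There are $2^{D+t+1}\le4n$ jobs of the first kind. Those of one PE concern $\Oh{1+n/(p2^t)}$ leaves. For each of them, the PE computes $|Z|$ in time $\Oh{t\ell^3}=\Oh{\ell^5}$ by Lemma~\ref{lem:time}. It then lists the elements of $Z$ with the assigned ranks, and the elements of $Y$ among these ranks. This costs $\Oh{t}$ plus a constant per job. As $\ell^5\le2^t$, the total is $\Oh{n/p+\ell^5}$.

There are $2^DK\le2nK/2^t\le2n/K$ jobs of the second kind. Each takes time $\Oh{\ell^5}$ by Lemma~\ref{lem:time}. As $\ell^5\le K$, a PE again needs time $\Oh{n/p+\ell^5}$. These bounds hold for every execution of the fast mode, and each PE has $\Oh{n/p+1}$ jobs.

The slow mode has probability at most $T\eps=2^{-H^2}\le p^{-\log p}$. It handles $2^{\Oh{H}}$ coins, boxes, convoy tokens, and samples. A deviate from $\mu'$ is generated by tabulating its at most $2^{H+2}$ possible values (Lemma~\ref{lem:mixture}). Thus the slow mode takes time $2^{\Oh{H}}$ and contributes $\Oh{1}$ to the expected running time.
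\end{proof}

\begin{lemma}\label{lem:ideal}
In every node that Algorithm~I packs, the boxes fit into the node, and every value is nonnegative and fits into its box. The value of the main share is at most $n/2^d+\sigma_m$. The output is a uniformly random $n$-subset of $1..N$.
\end{lemma}

\begin{proof}
By (C1) and \eqref{eq:size}, the convoys and large boxes of a node $v$ together have at most
\[
\ell K+2A\,2^{m-t}\le 2^m(\ell+2)/K\le|v|/4
\]
tokens. So the main box has at least $3|v|/4$ tokens, and $3|v|/4\ge n/2^d+\sigma_m$ by \eqref{eq:size}.

We show by induction on the depth that all values are nonnegative and at most $n/2^d+\sigma_m$ for the main share, $2^j$ for another large share of class $j$, and $b$ for a small share. This holds at the root. The value of a small share cannot increase. So consider a large share of class $j\le m$ with value $k$ in $v$. By induction $k\le2^{j+1}$. Let $X$ of its marked tokens move to a given child. We claim that, if all deviates are typical,
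\begin{equation}\label{eq:deviation}
|X-k/2|\le\sigma_j/10 .
\end{equation}
It suffices to treat $k>0$ and the left child. The root of the box tree has at least $2^{m-1}$ tokens. The numbers of them that move left and right differ by at most $1+\ell K$. Hence the fraction that moves left is within $2\ell K/2^m$ of $1/2$. By \eqref{eq:typical}, passing from a vertex to either part changes this fraction by at most $H/\sqrt{z}$, where $z$ is the size of that part. All parts on the way to our $k$ tokens have $z\ge k$. Therefore
\begin{align*}
|X-k/2|&\le3\ell^2H\sqrt k+2\ell Kk/2^m
\le\sigma_j\left(5\ell^2H\,2^{-j/6}+4\ell K\,2^{-2m/3}\right)\\
&\le\sigma_j\left(5\ell^2/H+4\ell K^{-1/3}\right)\le\sigma_j/10 .
\end{align*}
Here we used $2^{j-m}\le2^{2(j-m)/3}$, $j>12\ell$, and $2^m\ge K^2$.

Suppose that the share spawns, so that $k=k_a$ for some $a$. From \eqref{eq:nominal},
\[
y_{a+1}=y_a/2-\gamma\sigma_j,\qquad\text{where}\quad\gamma=2^{-2/3}-1/2\in(0.12,\,0.13).
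\]
If $y_a<0$, then $k=X=k_{a+1}=0$. Otherwise $k\le y_a<k+1$, and \eqref{eq:deviation} gives
\[
y_{a+1}<k/2+1/2-0.12\,\sigma_j\le X
\qquad\text{and}\qquad
X-k_{a+1}\le X-y_{a+1}+1\le0.23\,\sigma_j+1 .
\]
In both cases $0\le X-k_{a+1}\le\sigma_j/2\le2^{\floor{2j/3}}$, as required for the newborn share. The recurrence also gives $k_{a+1}\le k_0/2^{a+1}$. This is at most $2^{j-1}$, and for the main share it equals $n/2^{d+1}$. If one of the two shares is now small, its value is at most $2^{12\ell}=b$.

A large share that does not spawn is the main share. Then \eqref{eq:deviation} gives $X\le n/2^{d+1}+0.6\,\sigma_m\le n/2^{d+1}+\sigma_{m-1}$. This completes the induction.

For uniformity, let $\Pi_d$ be the variant of Algorithm~I that, if it gets to depth $d$, outputs an independent uniform $n_v$-subset of each node $v$ there. The output of $\Pi_0$ is uniform. Condition on the history up to depth $d$. The splits at this depth are independent and uniform. Hence the number of marked tokens that move left from $v$ is distributed like the number of elements of a uniform $n_v$-subset of $v$ that lie in the left child. Given this number, the two parts of such a subset are independent and uniform. Since repacking preserves the counts, $\Pi_{d+1}$ and $\Pi_d$ have the same output distribution. Finally, $\Pi_D$ has the output distribution of Algorithm~I.
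\end{proof}

\begin{lemma}\label{lem:convoy}
Moving each convoy in one step, with the representation described above, does not change the distribution of Algorithm~I.
\end{lemma}

\begin{proof}
Convoys are split before the box tree and regardless of marks. Their moves thus form a random process of their own, which we may continue to the leaves even if Algorithm~I stops early.

Fix a convoy started at $v$. By (C1), the older convoys in the stack are the same in all nodes $w$ where it is split. If $w$ has children $w'$ and $w''$, then $F(w)=F(w')+F(w'')$, and $F(w')$ and $F(w'')$ are the numbers of free places that the convoy finds. Suppose it has $c(w)$ tokens in $w$. The probability that a given set of $c(w')$ of them moves to $w'$ and the other $c(w'')$ move to $w''$ is
\[
\frac{(F(w'))_{c(w')}\,(F(w''))_{c(w'')}}{(F(w))_{c(w)}},
\]
where $(x)_c=x(x-1)\cdots(x-c+1)$. The probability of a complete outcome of the process is the product of these factors over all convoys and nodes. The factors of our convoy telescope to $\prod_w(F(w))_{c(w)}/(F(v))_K$, where $w$ ranges over the nodes in which it ends. Given the older convoys, this is the probability that a uniform injection sends every token to its prescribed node. So both processes have the same distribution.

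For a uniform injection, the image is uniform, and so is each successive halving among the addresses. Given these sets, the first $k$ tokens of a box occupy a uniform $k$-subset of its places, independently for different boxes. The value $k$ is fixed before the convoy starts, so it is independent of the hash values of that convoy.
\end{proof}

\begin{lemma}\label{lem:mixture}
Every deviate in a box tree has at most $2^{H+2}$ possible values. Its modes are typical, and its distribution has a decomposition \eqref{eq:mixture}.
\end{lemma}

\begin{proof}
At each branching, one part consists of tokens of large boxes or of the marked tokens of the main box. By the proof of Lemma~\ref{lem:ideal}, this part has at most $2^{m+1}\le2^{H+1}$ tokens. This bounds the number of values, and a mode $x_0$ has $\mu(x_0)\ge2^{-H-2}$.

By \citet{Hoe63}, the number of successes in $z$ draws without replacement deviates from its mean by more than $H\sqrt z$ with probability at most $2e^{-2H^2}$. We apply this to the smaller part. The probability $\eta$ of an untypical outcome thus satisfies $\eta\le2e^{-2H^2}\le\eps\mu(x_0)$. In particular $\mu(x_0)>\eta$, so $x_0$ is typical. Moreover, $(1-\eps)\tilde\mu(x_0)=(1-\eps)(\mu(x_0)+\eta)\le\mu(x_0)$, and $\tilde\mu\le\mu$ at all other points. Hence $\mu'=(\mu-(1-\eps)\tilde\mu)/\eps$ is a probability distribution.
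\end{proof}

\begin{lemma}\label{lem:time}
In the fast mode, the value of the main share in a given leaf can be computed in time $\Oh{t\ell^3}$. The value of any other share in a given leaf can be computed in time $\Oh{\ell^5}$, independently of $t$.
\end{lemma}

\begin{proof}
Let the stack of an inner node $v$ consist of convoys with images $Y_1,\ldots,Y_q$, started at $v_1,\ldots,v_q$. Consider a node $w$ below $v$ such that none of these convoys ends above $w$. Let $x_0$ be a boundary of $w$, that is, $\min w-1$ or $\max w$. We \emph{pass} it through the stack by computing
\[
x_i=(x_{i-1}-o_i)-\bigl|Y_i\cap 1..(x_{i-1}-o_i)\bigr|\qquad\text{for }i\in1..q .
\]
The offset $o_i$ is the value of $x_{i-1}$ for the left boundary of $v_i$. By induction, $x_{i-1}-o_i$ is the number of places of convoy $i$ up to the boundary, and $x_i$ of them are not used by that convoy. So the two boundaries of $w$ yield its interval of places in every convoy, and also the number of tokens it receives from outside these convoys. One pass makes $q\le\ell$ rank queries and takes time $\Oh{\ell\log K}=\Oh{\ell^3}$.

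To \emph{prepare} $v$ for such passes, we need the offset and the number of places of each convoy. For convoy $i$, they are found by passing the boundaries of $v_i$ through the first $i-1$ convoys. Preparing $v$ thus takes time $\Oh{\ell^4}$. If its parent is prepared, only one convoy is new and $\Oh{\ell^3}$ suffices.

Once $v$ is prepared, passing the boundaries of its children gives $s$ and $x$ for the root of its box tree. The total size of a run of large boxes is given by a geometric sum and takes constant time. Given the value of a large share, we can therefore follow the path to its marked tokens with $\Oh{\ell^2}$ deviates. Each takes constant time by Lemma~\ref{lem:deviate}. The values of other shares are not needed for this.

The value of the main share at the ancestor with $m=3t$ is given by \eqref{eq:nominal}. We prepare this ancestor and descend the remaining $2t$ levels. This takes time $\Oh{\ell^4+t\ell^3}=\Oh{t\ell^3}$.

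For any other share, Figure~\ref{fig:value} follows the rules for repacking. The first loop has fewer than $2\ell$ iterations, and the second has at most $\ell$ by (C2). Each iteration prepares one node and follows one path in its box tree or in the representation of its convoy. This takes time $\Oh{\ell^4}$.
\end{proof}

\section{Generalization to Prescribed Ranges}\label{s:ranges}

We now return to the output convention of Algorithm~P. The universe is divided at $0=N_0\le N_1\le\cdots\le N_p=N$. PE $i$ knows $N_{i-1}$ and $N_i$ and has to output the samples in $U_i=N_{i-1}+1\,..\,N_i$. Let $\hat n$ be the largest number of samples in any $U_i$. Writing the output alone takes time $\Omega(\hat n)$.

The expensive jobs of the second kind can no longer be spread evenly. However, a larger $t$ makes them rarer without making it harder to compute the value of a small share.

\begin{theorem}\label{thm:ranges}
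Let $n\le N/2$ and $\max_i|U_i|=\Oh{N/p}$. In the model of Section~\ref{s:prelim}, an exactly uniform $n$-subset of $1..N$ can be generated without communication such that PE $i$ outputs the samples in $U_i$ in sorted order, in time
\[
\Oh{\hat n+\sqrt{\log p}\,(\log\log p)^4}
\]
with high probability. With high probability, this bound is $o(\log p)$ for $n=o(p\log p)$ and $\Oh{\log p/\log\log p}$ for $n=\Oh{p}$. If $n\le p^{1-\delta}$ for a constant $\delta>0$, time $\Oh{(\log\log p)^5}$ suffices with high probability.
\end{theorem}

\begin{proof}
With one implicit $n$-subset, two rank queries and a listing solve the problem in time $\Oh{\hat n+\log(n+2)}$. For $n\ge p\log p$ this is $\Oh{\hat n}$, since $\log n\le\log p+n/p\le2\hat n$. So let $n<p\log p$, which implies $\ell=\Oh{\log\log p}$. Choose
\[
t=\max\left(2\log K,\ceil{\ell\sqrt{\log p}}\right)=\Theta\left(\ell\sqrt{\log p}\right).
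\]
If $J\le3t$, the single implicit subset is again fast enough. Otherwise we use the sample defined by Algorithm~L, which is uniform for every admissible $t$. In the slow mode, which has probability at most $p^{-\log p}$, PE $i$ outputs its part of the complete sample.

Consider the fast mode. A leaf has at least $N/2^{D+1}$ elements, so $U_i$ meets $\Oh{1+n/(p2^t)}=\Oh{1}$ leaves. For each of them, PE $i$ computes $|Z|$ and lists $Z\cap U_i$, together with the elements of $Y$ among the corresponding ranks. For each of the latter, it finds the box, computes its value, and tests the mark. Let $z_i$ be the number of elements of $U_i$ that receive convoy tokens. By Lemma~\ref{lem:time}, PE $i$ needs time
\begin{equation}\label{eq:rangetime}
\Oh{\hat n+t\ell^3+z_i\ell^5}.
\end{equation}

Whatever the values of the shares are, the elements with convoy tokens form a uniform $K$-subset of each leaf, independently for different leaves. A union bound over the $r$-subsets of $U_i$ gives $\Pr[z_i\ge r]\le\lambda^r$, where
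\[
\lambda=|U_i|\,K2^{D+1}/N=\Oh{2^{-t/2}\,n/p}.
\]
Since $n/p<H\le2^{t/8}$, we have $\lambda\le2^{-t/4}$ for large $p$. Hence, with high probability, $z_i=\Oh{1+(\log p)/t}$ for all $i$. Then \eqref{eq:rangetime} is $\Oh{\hat n+\ell^4\sqrt{\log p}}$.

Similarly, $U_i$ contains $r$ or more samples with probability at most
\begin{equation}\label{eq:load}
\binom{|U_i|}{r}\left(\frac nN\right)^r\le\left(\frac{\Oh{n/p}}{r}\right)^r.
\end{equation}
If $x=(p\log p)/n$ tends to infinity, this gives $\hat n=\Oh{1+\log p/\log x}$ with high probability. The claims for $n=o(p\log p)$ and $n=\Oh{p}$ follow.

Finally, for $n\le p^{1-\delta}$ choose $t=2\log K$ instead. If $J\le3t$, the time is $\Oh{\hat n+\ell^2}$. Otherwise $\lambda=\Oh{p^{-\delta}}$, so all $z_i$ are $\Oh{1}$ with high probability, and \eqref{eq:rangetime} is $\Oh{\hat n+\ell^5}$. By \eqref{eq:load}, also $\hat n=\Oh{1}$ with high probability.
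\end{proof}

\section{Implementation Details}\label{s:details}

It remains to provide deviates and implicit subsets with worst-case time bounds. We need two distributions. One is the hypergeometric distribution, and the other is that of the $i$-th smallest element of a uniform $k$-subset of $1..M$:
\[
f(z)=\binom{s'}{z}\binom{s-s'}{x-z}\Big/\binom sx
\qquad\text{and}\qquad
f(z)=\binom{z-1}{i-1}\binom{M-z}{k-i}\Big/\binom Mk .
\]
Both can be evaluated in constant time. Their supports are intervals, on which $f(z+1)/f(z)$ equals
\[
\frac{(s'-z)(x-z)}{(z+1)(s-s'-x+z+1)}
\qquad\text{and}\qquad
\frac{z\,(M-z-k+i)}{(z-i+1)(M-z)},
\]
respectively. These ratios are nonincreasing, so both distributions are log-concave. Comparing a ratio with $1$ gives a linear inequality in $z$, so a mode can be found in constant time.

\begin{lemma}\label{lem:deviate}
Let $f$ be a log-concave probability mass function on the integers. If a mode is known and $f$ can be evaluated in constant time, then a deviate with distribution exactly $f$ can be generated in constant worst-case time.
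\end{lemma}

\begin{proof}
Let $z_0$ be the mode and $q=f(z_0)$. \citet{Dev87} shows that $f(z_0+i)\le qe^{1-q|i|}$ for all integers $i$. This envelope has mass $c=eq\coth(q/2)<6$. After normalization, it is the distribution of the difference of two independent variables $\floor{-(\ln V)/q}$ with $V$ uniform in $(0,1)$. Hence one rejection trial takes constant time, succeeds with probability $1/c$, and then yields a deviate from $f$.

We also need a fallback distribution $u\le14f$. Let $a=\floor{1/(5q)}$. One of $f(z_0-a)$ and $f(z_0+a)$ is at least $q/e$. Otherwise $a\ge1$, and log-concavity gives $f(z_0+i)\le qe^{-|i|/a}$ for $|i|\ge a$. The total mass would then be at most $q(2a-1+2(a+1)/e)<3qa<1$. Let $u$ be uniform on the $a+1$ integers from $z_0$ to such a point. On these, $u<5q<14f$.

Make at most nine rejection trials and draw from $u$ if all fail. The result has distribution $g=(1-\theta)f+\theta u$, where $\theta=(1-1/c)^9<1/5$. So $\rho=f/g$ can be evaluated in constant time, and $5/18\le\rho\le5/4$ on the common support of $f$ and $g$.

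Draw $X$ and $X'$ independently from $g$. Return $X'$ with probability $(\rho(X')-\rho(X))_+$, and $X$ otherwise, where $y_+=\max(y,0)$. This is a valid probability because $5/4-5/18<1$. Since $\sum_xg(x)\rho(x)=1$, the probability of returning $z$ is
\[
g(z)\Bigl(1-\sum_xg(x)(\rho(x)-\rho(z))_++\sum_xg(x)(\rho(z)-\rho(x))_+\Bigr)=g(z)\rho(z)=f(z).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:subset}
For $0\le k\le M$, the values of $h$ on the keys with a given prefix determine a uniform $k$-subset of $1..M$ with the following worst-case bounds. Counting its elements up to a given number (rank) and finding its $i$-th element (select) take time $\Oh{\log(k+2)}$. Listing $r$ consecutive elements in sorted order takes time $\Oh{r+\log(k+2)}$.
\end{lemma}

\begin{proof}
We search on order statistics, as does \citet{Ting21}. For $k\ge1$, generate the $\ceil{k/2}$-th smallest element by Lemma~\ref{lem:deviate}. Given this element, the smaller and the larger elements form independent uniform subsets of known sizes. Recursion defines a binary search tree of depth $\Oh{\log(k+2)}$. Each vertex uses hash values keyed by its rank, and it is generated in constant time when a search reaches it. The bounds are those of searching and of in-order traversal.
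\end{proof}

\section{Conclusions}\label{s:conclusion}

The term $\log p$ in Algorithm~P is the cost of computing the counts along a path, and sampling does not need these counts. With shared randomness and a free assignment of samples to PEs, linear speedup is possible as soon as $n/p=\Omega((\log\log p)^5)$.

We have not implemented Algorithm~L. Its parameters are far too large for it to compete with Algorithm~P on existing machines. It also gains nothing if $n$, $N$, or the seed of $h$ must first be broadcast with logarithmic latency.

We have no superconstant lower bound on the additive term, so time $\Oh{n/p+1}$ for exact sampling remains possible. For prescribed ranges, Theorem~\ref{thm:ranges} is optimal when $\hat n$ is the larger of its two terms. We do not know whether time $\Oh{\hat n}$ can always be achieved.

\end{document}
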